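# A Necessary and Sufficient Regularity Criterion for Conditional Expectation Operators and Conditional Mean Embeddings, with Applications to Regression, Bayesian Inversion, and Koopman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hertel, Klebanov, Schaller and Worthmann showed that a conditional expectation operator is Hilbert–Schmidt into a Hilbert space $\mathcal H$ when the conditional density is square integrable with values in $\mathcal H$. They deduced that the conditional mean embedding is well specified. We replace this sufficient condition for well-specification by an exact one. For any $\sigma$-finite reference measure, we determine the largest Hilbert–Schmidt norm over the associated output kernels up to the factor $\sqrt{1+2\pi}$. The operator is Hilbert–Schmidt for every bounded output kernel if and only if every conditional probability $\mathbb P(Y\in A\mid X=\cdot)$ lies in $\mathcal H$, and the corresponding norm bound has the optimal constant $\sqrt{\pi/2}$. On a $d$-dimensional domain this gains up to $d/2$ Sobolev derivatives, and the full gain is attained. We also obtain Galerkin approximations of optimal order. The applications include an exact condition on bounded regression noise, a sharp polynomial weight for Bayesian inversion with arbitrary priors, and hypoelliptic diffusions with unbounded coefficients.

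**Mathematics subject classifications.** 47B10, 46E22, 46G10, 62G08, 62F15, 60J35.

## 1. Introduction

Random variables $X$ and $Y$ with values in $\mathcal X$ and $\mathcal Y$ determine the *conditional expectation operator* (CEO)
$$(Kg)(x)=\mathbb E[g(Y)\mid X=x].$$
Regression functions, posterior expectations and stochastic Koopman operators are all of this form. Kernel methods represent $K$ by a *conditional mean embedding* (CME; Song et al., 2009; Klebanov et al., 2020). This requires $K$ to map a reproducing kernel Hilbert space (RKHS) $\mathcal H_k$ on $\mathcal Y$ into an RKHS $\mathcal H$ on $\mathcal X$. The well-specified learning rates require this map to be Hilbert–Schmidt (Li et al., 2024).

Hertel et al. (2026, Theorem 3.3 and Corollary 3.8) derive both properties from the *density condition*
$$\eta\in L^2(\nu;\mathcal H),\qquad \eta(x,y)=\frac{\mathrm dP_{Y\mid X=x}}{\mathrm d\nu}(y),\tag{1.1}$$
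for all output kernels with $\mathcal H_k\hookrightarrow L^2(\nu)$. More recently, Colbrook et al. (2026, Theorems 3.18 and 4.17) characterized invariance and compactness on a given RKHS through kernel inequalities and Gram matrices. Their smoothness criterion (Theorem 3.19 there) is again a sufficient condition on the transition density.

Condition (1.1) requires almost every section $\eta(\cdot,y)$ to lie in $\mathcal H$. A kink or pole of the density that moves with $x$ can violate this while doing no harm to the CME. We show that what matters is the regularity of conditional *probabilities*:
$$\mathbb P(Y\in A\mid X=\cdot)\in\mathcal H\ \text{ for all Borel }A
\iff K\in\mathsf{HS}(\mathcal H_k,\mathcal H)\ \text{ for all bounded kernels }k.$$
The paper makes four contributions.

- **Exact criterion for CEOs.** Theorem 3.1 gives matching upper and lower bounds for the Hilbert–Schmidt norm, for any $\sigma$-finite $\nu$. The criterion of Hertel et al. is the case in which a remainder term vanishes. For bounded kernels, the remainder only needs to be finite, and this is also necessary.
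- **Exact criterion for CMEs.** Theorem 3.4 proves the equivalence above with the optimal constant. Proposition 3.6 shows that (1.1) can lose $d/2$ derivatives, whichever reference measure is chosen.
- **Error bounds.** For $\mathcal H\simeq H^\ell$, adapted nodes improve the uniform Galerkin error from $n^{1/2-\ell/d}$ to the optimal order $n^{-\ell/d}$. We also give a two-sided Galerkin bound on an arbitrary output space (Theorem 3.8).
- **Verification.** We characterize the admissible bounded noise laws in regression and find the exact polynomial weight that works for all priors in Bayesian inversion. We also cover diffusions under Hörmander's condition (Section 4).

The tools for the first two items come from the classical theory of 2-summing operators and vector measures: Grothendieck's little inequality, Pietsch's factorization and extension theorems, and Nikodým's boundedness theorem (Diestel and Uhl, 1977; Diestel et al., 1995; Pisier, 2012). To our knowledge, they have not previously been used to characterize well-specified CMEs.

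**Outline.** Section 2 fixes notation. Section 3 proves the criteria and their consequences, Section 4 treats the applications, and Section 5 concludes. Appendix A contains the remaining proofs.

## 2. Preliminaries and Notation

The spaces $\mathcal X,\mathcal Y$ are standard Borel, and $P_X,P_Y$ are the laws of $X,Y$. We fix a regular conditional distribution $P(\cdot\mid x)$. We set $Kg(x)=\int g(y)\,P(\mathrm dy\mid x)$ whenever the integral converges absolutely for $P_X$-almost every $x$. Thus $K$ is a contraction from $L^1(P_Y)$ to $L^1(P_X)$. The spaces of bounded measurable and bounded continuous functions are $B_b$ and $C_b$. Constants $c,C>0$ may change from line to line.

**Assumption 2.1 (Target space).** $\mathcal H$ is a separable Hilbert space of measurable functions on $\mathcal X$, identified when they agree $P_X$-almost everywhere. Convergence in $\mathcal H$ implies convergence in $P_X$-probability.

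This assumption is in force throughout. It holds for $H^\ell(\mathcal X)$ if $P_X$ is equivalent to Lebesgue measure, or if $\ell>d/2$ and $P_X$ has full support. We put $\|u\|_{\mathcal H}=\infty$ for $u\notin\mathcal H$.

**Lemma 2.2.** *If $u_n\to u$ in $P_X$-probability, then $\|u\|_{\mathcal H}\le\liminf_n\|u_n\|_{\mathcal H}$.*

**Proof.** Suppose the limit inferior is finite. Pass to a subsequence which attains it, converges to $u$ almost everywhere, and converges weakly to some $h\in\mathcal H$. By Mazur's lemma, convex combinations of its tails converge to $h$ in norm, hence in probability. They also converge to $u$ almost everywhere. Thus $u=h$, and the norm is weakly lower semicontinuous. ∎

### 2.1. Kernels and Grothendieck's Inequality

A *kernel* is always measurable, symmetric and positive semidefinite, with a separable RKHS. We write $\kappa(k)=\sup_y k(y,y)^{1/2}$. Every orthonormal basis $(g_j)$ of $\mathcal H_k$ satisfies $\sum_jg_j(y)^2=k(y,y)$. The notation $\mathcal H_k\hookrightarrow L^2(\nu)$ means that the canonical map is bounded. We put $\|K\|_{\mathsf{HS}(\mathcal H_k,\mathcal H)}=\infty$ unless $K$ defines a Hilbert–Schmidt operator between these spaces.

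A pair $(X,k_{\mathcal X})$ is *admissible* if $\mathbb E[k_{\mathcal X}(X,X)]<\infty$ and the map $\mathcal H_{k_{\mathcal X}}\to L^2(P_X)$ is injective (Hertel et al., 2026, Assumption 2.1). Its RKHS then satisfies our Assumption 2.1. The feature map of $k_{\mathcal X}$ is denoted by $\phi$.

The next inequality is due to Grothendieck (1953). We include the usual Gaussian proof.

**Lemma 2.3 (Little Grothendieck inequality).** *Let $T$ map the simple functions over a ring of sets linearly into $\mathcal H$, with $\|Tg\|_{\mathcal H}\le M\|g\|_\infty$. Then every finite family $(g_j)$ satisfies*
$$\sum_j\|Tg_j\|_{\mathcal H}^2\le\frac\pi2M^2\Big\|\sum_jg_j^2\Big\|_\infty .$$
*By uniform approximation, the same holds for bounded operators on $B_b(\mathcal Y)$.*

**Proof.** Write $g_j=\sum_iu_{ij}1_{A_i}$ with disjoint nonempty $A_i$, and put $b^2=\max_i\sum_ju_{ij}^2$. Let $m_i=T1_{A_i}$, $h_j=Tg_j$ and $Z=\sum_j\gamma_jh_j$, with independent standard normal $\gamma_j$. Applying $T$ to sums $\sum_i\pm1_{A_i}$ shows $\sum_i|\langle m_i,Z\rangle|\le M\|Z\|$. Hence
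$$\sum_j\|h_j\|^2=\sum_{i,j}u_{ij}\langle m_i,h_j\rangle
\le b\sum_i\Big(\sum_j\langle m_i,h_j\rangle^2\Big)^{1/2}
=b\sqrt{\tfrac\pi2}\,\mathbb E\sum_i|\langle m_i,Z\rangle|
\le b\sqrt{\tfrac\pi2}\,M\Big(\sum_j\|h_j\|^2\Big)^{1/2}.\qquad∎$$

### 2.2. Sobolev Kernels

By the *Sobolev setting* we mean that $\mathcal X\subset\mathbb R^d$ is a bounded Lipschitz domain, $P_X$ has full support, and $\mathcal H=\mathcal H_{k_{\mathcal X}}\simeq H^\ell(\mathcal X)$ with $\ell>d/2$. Here $\simeq$ denotes equality with equivalent norms. The following estimate goes back to Birman and Solomyak (1967). Appendix A.1 gives a short proof.

**Lemma 2.4.** *In the Sobolev setting there is a constant $C$ such that, for every probability measure $\mu$ on $\mathcal X$, the decreasing eigenvalues of $C_\mu=\int\phi\otimes\phi\,\mathrm d\mu$ satisfy $\lambda_j(C_\mu)\le Cj^{-2\ell/d}$.*

## 3. The Exact Regularity Criterion and Its Implications

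### 3.1. Exact Criterion for Conditional Expectation Operators

Let $\nu$ be a $\sigma$-finite measure on $\mathcal Y$ with $P_Y\ll\nu$. We do not assume that a conditional density exists. For $\zeta\in L^2(\nu;\mathcal H)$, the operator $T_\zeta g=\int g\zeta\,\mathrm d\nu$ is Hilbert–Schmidt from $L^2(\nu)$ to $\mathcal H$, with norm $\|\zeta\|:=\|\zeta\|_{L^2(\nu;\mathcal H)}$ (Hertel et al., 2026, Proposition 3.1). The remainder
$$s(\zeta)=\sup_{\nu(A)<\infty}\Big\|P(A\mid\cdot)-\int_A\zeta\,\mathrm d\nu\Big\|_{\mathcal H}\in[0,\infty]$$
measures how far $\zeta$ is from being a conditional density.

For $a\in(0,\infty]$, let $\mathfrak K_a$ consist of the kernels on $\mathcal Y$ with $\kappa(k)\le a$ and $\|g\|_{L^2(\nu)}\le\|g\|_{\mathcal H_k}$ for all $g\in\mathcal H_k$. With the convention $\infty\cdot0=0$, define
$$\Theta_a=\sup_{k\in\mathfrak K_a}\|K\|_{\mathsf{HS}(\mathcal H_k,\mathcal H)},\qquad
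\Delta_a=\inf_{\zeta\in L^2(\nu;\mathcal H)}\big(\|\zeta\|^2+a^2s(\zeta)^2\big)^{1/2}.$$

**Theorem 3.1 (Exact regularity criterion).**

*(a) For every $a\in(0,\infty]$,*
$$\Delta_a\le\Theta_a\le\sqrt{1+2\pi}\;\Delta_a ,$$
*and $\Theta_\infty=\Delta_\infty$.*

*(b) We have $K\in\mathsf{HS}(\mathcal H_k,\mathcal H)$ for every bounded kernel with $\mathcal H_k\hookrightarrow L^2(\nu)$ if and only if $s(\zeta)<\infty$ for some $\zeta\in L^2(\nu;\mathcal H)$.*

**Proof.** Let $\mathcal S$ be the space of simple functions supported on sets of finite $\nu$-measure.

**Step 1: Upper bound.** Let $a<\infty$ and $s(\zeta)<\infty$, and put $R=K-T_\zeta$. A function $g\in\mathcal S$ with $0\le g\le1$ is a convex combination of indicators in $\mathcal S$, so $\|Rg\|_{\mathcal H}\le s(\zeta)$. Hence $\|Rg\|_{\mathcal H}\le2s(\zeta)\|g\|_\infty$ on $\mathcal S$.

Take $k\in\mathfrak K_a$ and orthonormal $g_1,\dots,g_N\in\mathcal H_k$. Choose $g_{j,n}\in\mathcal S$ with $|g_{j,n}|\le|g_j|$ and $g_{j,n}\to g_j$ pointwise. Then $\sum_jg_{j,n}^2\le a^2$, and $Rg_{j,n}\to Rg_j$ in probability by dominated convergence. Lemmas 2.2 and 2.3 give $\sum_j\|Rg_j\|_{\mathcal H}^2\le2\pi a^2s(\zeta)^2$. Since $\mathcal H_k\to L^2(\nu)$ is a contraction,
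$$\Big(\sum_j\|Kg_j\|_{\mathcal H}^2\Big)^{1/2}\le\|\zeta\|+\sqrt{2\pi}\,a\,s(\zeta).$$
The case $N=1$ shows that $K:\mathcal H_k\to\mathcal H$ is bounded. The general case and Cauchy–Schwarz give the upper bound.

If $s(\zeta)=0$, then $K=T_\zeta$ on $\mathcal S$, and on $L^2(\nu)$ by monotone convergence. Thus $\Theta_\infty\le\Delta_\infty$.

**Step 2: Lower bound on a finite ring.** Assume $\Theta_a<\infty$. Let $\mathcal R$ be a finite ring of sets of finite measure, not all null. Let $A_1,\dots,A_N$ be its atoms of positive measure, and put $e_i=\nu(A_i)^{-1/2}1_{A_i}$. Consider symmetric matrices $B$ with
$$0\preceq B\preceq I,\qquad B_{ii}\le a^2\nu(A_i)\quad(1\le i\le N).\tag{3.1}$$
The map $z\mapsto\sum_i(B^{1/2}z)_ie_i$ is a coisometry from $\mathbb R^N$ onto the RKHS of $k_B(y,y')=\sum_{i,j}B_{ij}e_i(y)e_j(y')$. Therefore $k_B\in\mathfrak K_a$. Taking a small multiple of $I$ for $B$ shows $Ke_i\in\mathcal H$. Define $Lz=\sum_iz_iKe_i$ and $Q=L^*L$. For all $B$ satisfying (3.1),
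$$\operatorname{tr}(QB)=\|K\|^2_{\mathsf{HS}(\mathcal H_{k_B},\mathcal H)}\le\Theta_a^2.$$

The diagonal constraints in (3.1) hold strictly at $B=0$. Lagrange duality therefore provides $D=\operatorname{diag}(d_i)\succeq0$ with
$$\max_{0\preceq B\preceq I}\operatorname{tr}\big((Q-D)B\big)+a^2\sum_id_i\nu(A_i)\le\Theta_a^2.$$
For $a=\infty$ we take $D=0$. The maximum equals $\operatorname{tr}S$, where $S$ is the positive part of $Q-D$.

Since $Q\preceq S+D$, the map $(S^{1/2}z,D^{1/2}z)\mapsto Lz$ is a well-defined contraction on a subspace of $\mathbb R^{2N}$. Extending it by zero on the orthogonal complement gives contractions $U_1,U_2:\mathbb R^N\to\mathcal H$ with
$$L=U_1S^{1/2}+U_2D^{1/2}.$$
Put $\zeta_{\mathcal R}(y)=U_1S^{1/2}(e_1(y),\dots,e_N(y))^\top$, so that $\|\zeta_{\mathcal R}\|^2\le\operatorname{tr}S$. For $A\in\mathcal R$ we have $1_A=\sum_iz_ie_i$ almost everywhere for $\nu$, and hence for $P_Y$, with $z_i^2\le\nu(A_i)$. The difference $K1_A-T_{\zeta_{\mathcal R}}1_A=U_2D^{1/2}z$ has squared norm at most $\sum_id_i\nu(A_i)$. Thus
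$$\|\zeta_{\mathcal R}\|^2+a^2\|K1_A-T_{\zeta_{\mathcal R}}1_A\|_{\mathcal H}^2\le\Theta_a^2\qquad(A\in\mathcal R).\tag{3.2}$$

**Step 3: Passage to the limit.** Since $\mathcal Y$ is standard Borel and $\nu$ is $\sigma$-finite, there are increasing finite rings $\mathcal R_n$ whose union is dense among the sets of finite measure, for the distance $\nu(A\triangle A')$. A subsequence of $\zeta_{\mathcal R_n}$ converges weakly to some $\zeta$.

For fixed $A$, the left side of (3.2) is convex and lower semicontinuous in $\zeta_{\mathcal R}$. So (3.2) holds for $\zeta$ and all $A\in\bigcup_n\mathcal R_n$. If $\nu(A_m\triangle A)\to0$, then $P_Y(A_m\triangle A)\to0$, and $(K-T_\zeta)1_{A_m}\to(K-T_\zeta)1_A$ in probability. Lemma 2.2 extends the inequality to every $A$ of finite measure. Hence $\Delta_a\le\Theta_a$.

**Step 4: Proof of (b).** Each kernel in (b) is a multiple of one in $\mathfrak K_1$, so (a) gives sufficiency. If $s(\zeta)=\infty$ for all $\zeta$, then (a) provides $k_n\in\mathfrak K_1$ with $\|K\|^2_{\mathsf{HS}(\mathcal H_{k_n},\mathcal H)}\ge4^n$. Let $k=\sum_{n\ge1}2^{-n}k_n$. The map $(g_n)\mapsto\sum_n2^{-n/2}g_n$ is a coisometry from $\bigoplus_n\mathcal H_{k_n}$ onto $\mathcal H_k$. Cauchy–Schwarz shows $k\in\mathfrak K_1$. Restricting this map to the $n$-th summand shows $\|K\|^2_{\mathsf{HS}(\mathcal H_k,\mathcal H)}\ge2^n$ for every $n$. ∎

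**Remark 3.2 (Relation to earlier work).** Condition (1.1) corresponds to $\zeta=\eta$ and $s(\zeta)=0$. The case $a=\infty$ recovers the criterion of Hertel et al. and shows that it cannot be weakened if the bound must be independent of $\kappa(k)$. The splitting in Step 2 is a concrete form of the extension property of 2-summing operators. For Pietsch factorization as a semidefinite program, see Tropp (2009).

### 3.2. Exact Criterion for Conditional Mean Embeddings

If $\nu$ is finite, then $s(0)\le s(\zeta)+\nu(\mathcal Y)^{1/2}\|\zeta\|$, so one may take $\zeta=0$ in Theorem 3.1(b). The reference measure then disappears. Even the uniformity in $A$ turns out to be automatic.

**Assumption 3.3 (Setwise regularity condition).** $P(A\mid\cdot)\in\mathcal H$ for every Borel set $A\subseteq\mathcal Y$.

**Theorem 3.4 (Setwise criterion).** *The following are equivalent.*

*(a) Assumption 3.3 holds.*

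*(b) $M:=\sup\{\|Kg\|_{\mathcal H}:g\in B_b(\mathcal Y),\ \|g\|_\infty\le1\}$ is finite.*

*(c) $K:L^2(\rho)\to\mathcal H$ is bounded for some probability measure $\rho$ on $\mathcal Y$.*

*(d) $K\in\mathsf{HS}(\mathcal H_k,\mathcal H)$ for every bounded kernel $k$.*

*(e) $K\mathcal H_k\subseteq\mathcal H$ for every bounded kernel $k$.*

*If $\mathcal Y$ is Polish, they are also equivalent to $KC_b(\mathcal Y)\subseteq\mathcal H$. When they hold, $\rho$ can be chosen so that*
$$\|K\|_{L^2(\rho)\to\mathcal H}\le\sqrt{\pi/2}\,M,\qquad
\|K\|_{\mathsf{HS}(\mathcal H_k,\mathcal H)}\le\sqrt{\pi/2}\,M\,\kappa(k).\tag{3.3}$$
*Both constants are optimal for each space $\mathcal H$ of the Sobolev setting.*

**Proof.** (a)⇒(b). We use the Baire category proof of Nikodým's theorem. Borel sets modulo null sets form a complete metric space under $P_Y(A\triangle A')$. The sets $\{A:\|K1_A\|_{\mathcal H}\le n\}$ cover it and are closed by Lemma 2.2. One of them therefore contains a ball, with centre $A_0$ and radius $\delta$, say.

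If $P_Y(E)<\delta$, the identity $1_E=1_{A_0\cup E}-1_{A_0\setminus E}$ gives $\|K1_E\|_{\mathcal H}\le2n$. Partition $\mathcal Y$ into finitely many sets, each an atom of $P_Y$ or of measure less than $\delta$. Intersecting $A$ with these sets shows $\sup_A\|K1_A\|_{\mathcal H}<\infty$. As in Step 1 above, $K$ is bounded on simple functions, and Lemma 2.2 extends the bound to $B_b(\mathcal Y)$.

(b)⇒(c). Equip the standard Borel space $\mathcal Y$ with a compact metrizable topology generating its $\sigma$-algebra. Pietsch's theorem (Diestel et al., 1995, Chapter 2) states the following. If $\sum_j\|Tg_j\|^2\le c^2\|\sum_jg_j^2\|_\infty$ for all finite families in $C(\mathcal Y)$, then $\|Tg\|\le c\|g\|_{L^2(\rho)}$ on $C(\mathcal Y)$ for some Borel probability measure $\rho$.

By Lemma 2.3 this applies to $K$ with $c=\sqrt{\pi/2}\,M$. Approximation by continuous functions in $L^2(\rho+P_Y)$, together with Lemma 2.2, extends the inequality to $B_b(\mathcal Y)$. For $0\le g\in L^2(\rho)$, the sequence $K\min(g,n)$ is then Cauchy in $\mathcal H$ and increases to $Kg$. This proves (c) and the first bound in (3.3).

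(c)⇒(d). The map $\mathcal H_k\to L^2(\rho)$ has squared Hilbert–Schmidt norm $\int k(y,y)\,\rho(\mathrm dy)\le\kappa(k)^2$. This also proves the second bound.

(d)⇒(e) is immediate. For (e)⇒(a), take $k(y,y')=1_A(y)1_A(y')$.

Now let $\mathcal Y$ be Polish. Clearly (b) implies $KC_b(\mathcal Y)\subseteq\mathcal H$. Conversely, this inclusion makes $K:C_b(\mathcal Y)\to\mathcal H$ bounded by the closed graph theorem. Each $1_A$ is an $L^1(P_Y)$-limit of continuous $[0,1]$-valued functions, so Lemma 2.2 gives (a). Optimality is proved in Appendix A.1. ∎

Let $C_{XX}=\mathbb E[\phi(X)\otimes\phi(X)]$, $C_{XY}=\mathbb E[\phi(X)\otimes k(Y,\cdot)]$ and $\mu_{Y\mid X=x}=\mathbb E[k(Y,\cdot)\mid X=x]$.

**Corollary 3.5 (CME representation).** *Let $(X,k_{\mathcal X})$ be admissible and $\mathcal H=\mathcal H_{k_{\mathcal X}}$. The identities*
$$K=C_{XX}^\dagger C_{XY}\ \text{ on }\mathcal H_k,\qquad
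\mu_{Y\mid X=\cdot}=(C_{XX}^\dagger C_{XY})^*\phi\quad P_X\text{-a.e.}\tag{3.4}$$
*hold for all bounded $k$ with $(Y,k)$ admissible if and only if Assumption 3.3 holds. The operator in (3.4) is then Hilbert–Schmidt.*

**Proof.** For admissible pairs, $K\mathcal H_k\subseteq\mathcal H$ implies (3.4) (Klebanov et al., 2020, Theorem 5.3). So Theorem 3.4 gives sufficiency. For necessity, use $k(y,y')=1_A(y)1_A(y')$, which is admissible if $P_Y(A)>0$. If $P_Y(A)=0$, then $K1_A=0$. ∎

The next result quantifies the difference from (1.1).

**Proposition 3.6 (The gain is $d/2$ derivatives).** *Consider the Sobolev setting with $X$ uniformly distributed.*

*(a) Assumption 3.3 implies $K\in\mathsf{HS}(L^2(\rho),H^r(\mathcal X))$ for $0\le r<\ell-d/2$, with $\rho$ from Theorem 3.4.*

*(b) Let $Y=X+\varepsilon$, where $\varepsilon$ is independent of $X$ and has characteristic function $(1+|\xi|^2)^{-\ell/2}$. Then Assumption 3.3 holds in $H^\ell(\mathcal X)$, but (1.1) fails in $H^{\ell-d/2}(\mathcal X)$ for every $\sigma$-finite $\nu$. If $\ell\le d$, it also fails for every such $\nu$ in every RKHS with a bounded kernel.*

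**Proof.** See Appendix A.1. ∎

**Remark 3.7 (Smoother output kernels).** Let $\mathcal Y=\mathbb R^m$ and let $\alpha>0$ be a non-integer. There is an isomorphism $W$ from the Hölder space $C_b^\alpha(\mathbb R^m)$ onto $\ell^\infty=B_b(\mathbb N)$ (Meyer, 1992, Chapter 6). If $KC_b^\alpha\subseteq\mathcal H$, then $KW^{-1}$ is bounded by the closed graph theorem. If $\mathcal H_k\hookrightarrow C_b^\alpha$ has orthonormal basis $(g_j)$, then $\sum_j(Wg_j)^2$ is bounded. Lemma 2.3 thus gives $K\in\mathsf{HS}(\mathcal H_k,\mathcal H)$. This version also applies to singular conditional laws, such as those of deterministic dynamics.

### 3.3. Error Bounds for Operator Approximation

Let $\mathcal P_{\mathbf X}$ be the orthogonal projection in $\mathcal H$ onto the span of $\phi(x)$, $x\in\mathbf X$. Define $\mathcal P_{\mathbf Y}$ in $\mathcal H_k$ likewise. With $n$ nodes, the fill distance bounds of Hertel et al. (2026, Theorem 3.12) are at best of order $n^{1/2-\ell/d}$. Their two-sided rate requires $\mathcal Y$ to be a bounded domain.

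**Theorem 3.8 (Galerkin approximation).** *Consider the Sobolev setting. The constants below depend only on $\mathcal X$ and $k_{\mathcal X}$.*

*(a) Let $K\in\mathsf{HS}(\mathcal G,\mathcal H)$, where $\mathcal G=\mathcal H_k$ or $\mathcal G=L^2(\nu)$. For each $n\ge1$ there is a set $\mathbf X$ of at most $n$ nodes with*
$$\|K-\mathcal P_{\mathbf X}K\|_{\mathcal G\to C_b(\mathcal X)}\le C\|K\|_{\mathsf{HS}(\mathcal G,\mathcal H)}\,n^{-\ell/d}.$$

*(b) Let Assumption 3.3 hold and let $k$ be bounded. For all $n,m\ge1$ there are sets $\mathbf X,\mathbf Y$ of at most $n$ and $m$ nodes with*
$$\|K-\mathcal P_{\mathbf X}K\mathcal P_{\mathbf Y}\|_{\mathcal H_k\to C_b(\mathcal X)}\le CM\kappa(k)\big(n^{-\ell/d}+m^{-1/2}\big).$$

*(c) For each $n$ there are a conditional law with $M\le C$ and a kernel with $\kappa(k)=1$ such that $\|K-L\|_{\mathcal H_k\to C_b(\mathcal X)}\ge n^{-\ell/d}/\sqrt2$ for every operator $L$ of rank at most $n$.*

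The proof of (a) is an operator-valued version of the $f$-greedy analysis of Wenzel et al. (2023), with a volume argument in the spirit of Li and Siegel (2024). For a single scalar function, the rate without logarithm is due to Haasdonk et al. (2026).

**Proof.** (a) Let $\mathcal P_i$ be the projection for the first $i$ nodes, with $\mathcal P_0=0$. The corresponding error is
$$E_i=\sup_x\|K^*(I-\mathcal P_i)\phi(x)\|_{\mathcal G}.$$
If $E_i=0$, we are done. Otherwise choose $x_{i+1}$ attaining at least half of this supremum. Write $(I-\mathcal P_i)\phi(x_{i+1})=p_{i+1}v_{i+1}$ with $p_{i+1}>0$ and $\|v_{i+1}\|_{\mathcal H}=1$.

The $v_i$ are orthonormal, and $\prod_{i\le n}p_i^2=\det G$ for the Gram matrix $G$ of the nodes. The eigenvalues of $G$ are $n\lambda_j(C_\mu)$, where $\mu$ is the empirical measure of the nodes. Lemma 2.4 and $n!\ge(n/e)^n$ give $(\det G)^{1/n}\le Cn^{1-2\ell/d}$. By the arithmetic–geometric mean inequality,
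$$\min_{0\le i<n}E_i^2\le4\prod_{i=1}^n\big(p_i^2\|K^*v_i\|_{\mathcal G}^2\big)^{1/n}
\le4(\det G)^{1/n}\,\frac{\|K\|_{\mathsf{HS}}^2}{n}\le C\|K\|_{\mathsf{HS}}^2\,n^{-2\ell/d}.$$

(b) Dolbeault et al. (2023, Theorem 1) prove that, with a universal $c$, the unit ball of a separable RKHS can be recovered linearly from $cj$ function values with squared $L^2(\rho)$-error at most $j^{-1}\sum_{i\ge j}\sigma_i^2$. Here $\sigma_i$ are the singular values of the embedding into $L^2(\rho)$. In our case $\sum_i\sigma_i^2\le\kappa(k)^2$. Hence there is a set $\mathbf Y$ of at most $m$ nodes such that
$$\|h\|_{L^2(\rho)}\le C\kappa(k)m^{-1/2}\|h\|_{\mathcal H_k}\quad\text{whenever }h|_{\mathbf Y}=0.$$
For $m<c$ the empty set suffices. The inequality applies to $h=(I-\mathcal P_{\mathbf Y})g$. Now use (a), (3.3) and $\mathcal H\hookrightarrow C_b(\mathcal X)$ in
$$K-\mathcal P_{\mathbf X}K\mathcal P_{\mathbf Y}=(I-\mathcal P_{\mathbf X})K+\mathcal P_{\mathbf X}K(I-\mathcal P_{\mathbf Y}).$$

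(c) Place $2n$ disjointly supported copies $\psi_j$ of a smooth bump in $\mathcal X$, scaled to width of order $n^{-1/d}$, with $0\le\psi_j\le1=\psi_j(z_j)$. For $|c_j|\le2$ we have $\|\sum_jc_j\psi_j\|_{H^q}\le Cn^{q/d}$ for integers $q$, and for $q=\ell$ by interpolation.

On $\mathcal Y=\{0,\dots,2n\}$ put $P(\{j\}\mid x)=n^{-\ell/d}\psi_j(x)$ for $j\ge1$, and give the remaining mass to $0$. Then $M\le C$. Take $k(i,j)=\delta_{ij}$. The matrix $\big(((K-L)1_{\{j\}})(z_i)\big)_{i,j=1}^{2n}$ equals $n^{-\ell/d}I$ minus a matrix of rank at most $n$. Its squared Frobenius norm is at least $n^{1-2\ell/d}$. So one of its rows has Euclidean norm at least $n^{-\ell/d}/\sqrt2$. ∎

**Remark 3.9 (Choice of nodes).** The nodes depend on $K$ but not on the observable. The gain in (a) requires this dependence. Indeed, any $n$ fixed nodes miss the support of some $\psi_j$. The Bernoulli law with success probability $n^{1/2-\ell/d}\psi_j$ then has $M\le C$ and Galerkin error at least $n^{1/2-\ell/d}$. The choice of $\mathbf Y$ in (b) is not constructive.

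**Corollary 3.10 (CME learning rate).** *In the Sobolev setting, let $k$ be bounded. Assume either Assumption 3.3, or the condition of Theorem 3.1(b) with $\mathcal H_k\hookrightarrow L^2(\nu)$. Let $\hat K=(\hat C_{XX}+\varepsilon_nI)^{-1}\hat C_{XY}$ be computed from $n$ independent pairs, with $\varepsilon_n\asymp n^{-2\ell/(2\ell+d)}$. For $\tau\ge\log5$ and all sufficiently large $n$, with probability at least $1-5e^{-\tau}$,*
$$\|\hat K-K\|^2_{\mathsf{HS}(\mathcal H_k,L^2(P_X))}\le C\tau^2n^{-2\ell/(2\ell+d)}.$$

**Proof.** For bounded kernels, Hilbert–Schmidt $K$ and $\lambda_j(C_{XX})\le Cj^{-1/p}$, Li et al. (2024, Theorem 3) give this statement with exponent $1/(1+p)$; see also Hertel et al. (2026, Theorem 3.16). Apply Theorem 3.1 or 3.4, and Lemma 2.4 with $p=d/(2\ell)$. ∎

## 4. Verification of the Setwise Regularity Condition

Assumption 3.3 only requires us to study $Kg$ for one bounded function $g$ at a time. We do this in the three model classes of Hertel et al. (2026). The theorems of this section are proved in Appendix A.2.

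### 4.1. Nonparametric Regression

Let $Y=f(X)+\varepsilon$, with real noise independent of $X$, and put $\chi(\xi)=\mathbb Ee^{i\xi\varepsilon}$. Hertel et al. (2026, Theorem 4.2) require a noise density in $H^\ell(\mathbb R)$, that is, $(1+|\xi|)^\ell\chi\in L^2$. For bounded noise, the exact condition has $L^\infty$ in place of $L^2$.

**Theorem 4.1 (Noise condition).** *Consider the Sobolev setting with an integer $\ell\ge2$, and let $f\in H^\ell(\mathcal X)$ be non-constant.*

*(a) Assumption 3.3 implies*
$$\sup_\xi\,(1+|\xi|)^\ell|\chi(\xi)|<\infty.\tag{4.1}$$

*(b) If $\mathbb E|\varepsilon|<\infty$ and both $\chi$ and $\chi'$ satisfy (4.1), then Assumption 3.3 holds.*

*(c) If $\varepsilon$ is bounded, then Assumption 3.3 is equivalent to (4.1).*

**Example 4.2.** Laplace noise, with $\chi(\xi)=(1+\xi^2)^{-1}$, and triangular noise, with $\chi(\xi)=(\sin\xi/\xi)^2$, are covered with $\ell=2$. For $d\le3$ and $f\in H^2(\mathcal X)$, Corollary 3.10 gives the rate $n^{-4/(4+d)}$ for every bounded output kernel. Neither density lies in $H^2(\mathbb R)$, so the earlier theorem applies to them only when $\ell=d=1$.

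### 4.2. Bayesian Inverse Problems

Let $X=F(Y)+\varepsilon$, where $F:\mathcal Y\to\mathbb R^d$ is measurable and $\varepsilon\sim\mathcal N(0,\Gamma)$ is independent of $Y$, with $\Gamma$ invertible. Write $\|x\|_\Gamma^2=x^\top\Gamma^{-1}x$.

Hertel et al. (2026, Theorem 4.5 and Corollary 4.7) obtain (3.4) in Gaussian-weighted Sobolev spaces under two hypotheses. One is a growth condition on the log-partition function. The other is $\mathbb E\exp(\lambda\|F(Y)\|_\Gamma^2)<\infty$ for some $\lambda>(1+\sqrt5)/2$. For bounded output kernels, the first can be dropped and the second replaced by a polynomial moment. Define
$$w_r(x)=(1+\|x\|_\Gamma^2)^{-r/2},\qquad H_r^\ell=\{u:w_ru\in H^\ell(\mathbb R^d)\},\qquad\|u\|_{H^\ell_r}=\|w_ru\|_{H^\ell}.$$

**Theorem 4.3 (Sharp weight for arbitrary priors).** *Let $\ell\ge1$ be an integer. Assumption 3.3 holds in $H^\ell_r$ for all priors and all measurable $F$ if and only if*
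$$r>\ell+\frac d2-1.$$

The posterior moment bounds used in the proof are related to those of Dytso et al. (2021, Proposition 8). The exact exponent comes from also averaging the posterior variance over balls.

**Corollary 4.4 (CME representation for arbitrary priors).** *Let $\ell>d/2$ be an integer, and let $k_0$ be a continuous translation-invariant kernel with RKHS $\simeq H^\ell(\mathbb R^d)$. Suppose $\mathbb E|F(Y)|^{2r}<\infty$ for some $r>\ell+d/2-1$, and put*
$$k_{\mathcal X}(x,x')=w_r(x)^{-1}k_0(x,x')w_r(x')^{-1}.$$
*Then (3.4) holds, with a Hilbert–Schmidt operator, for every bounded $k$ with $(Y,k)$ admissible.*

**Proof.** The RKHS of $k_{\mathcal X}$ is $H^\ell_r$ with an equivalent norm. The moment condition gives $\mathbb Ek_{\mathcal X}(X,X)<\infty$. Injectivity holds because $k_{\mathcal X}$ is continuous and $P_X$ has a positive density. Apply Theorem 4.3 and Corollary 3.5. ∎

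### 4.3. Koopman Operators of Stochastic Differential Equations

Consider $\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t$ on $\mathbb R^d$ with smooth coefficients. Write its generator as $V_0+\frac12\sum_{i=1}^qV_i^2$, where $V_1,\dots,V_q$ are the columns of $\sigma$. The *parabolic Hörmander condition* holds at $x$ if $V_1,\dots,V_q$ and their iterated brackets with $V_0,\dots,V_q$ span $\mathbb R^d$ at $x$.

Hertel et al. (2026, Remark 4.13) leave open the extensions to degenerate noise, unbounded drift, and two-sided Galerkin bounds on an unbounded state space. For smooth coefficients, our criterion reduces all three to classical hypoellipticity. No Gaussian bounds on the density are needed.

**Theorem 4.5 (Hypoelliptic diffusions).** *Consider the Sobolev setting, with $X=X_0$ uniform on $\mathcal X$ and $Y=X_t$ for some $t>0$. Suppose that the diffusion does not explode from any initial point, and that the parabolic Hörmander condition holds on a neighbourhood of $\overline{\mathcal X}$. Then Assumption 3.3 holds for every $\ell>d/2$.*

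*Consequently, Theorem 3.8(b) and Corollary 3.10 apply to every bounded kernel on $\mathbb R^d$. Moreover, for each $\ell$ there is a probability measure $\rho$ with $K\in\mathsf{HS}(L^2(\rho),H^\ell(\mathcal X))$.*

## 5. Conclusions

Over the class of bounded output kernels, representability of the CME, the Hilbert–Schmidt property and regularity of the conditional probabilities are equivalent. If the kernels are also required to embed into $L^2(\nu)$, the exact condition allows an additional summand with a square-integrable $\mathcal H$-valued density. These results identify how much the density condition asks beyond what is needed. They concern classes of output kernels: a single very smooth kernel may be well specified under still weaker hypotheses, as Remark 3.7 indicates.

## Appendix A. Proofs and Auxiliary Results

### A.1. Proofs for Sections 2 and 3

**Proof of Lemma 2.4.** Extend functions linearly and boundedly from $H^\ell(\mathcal X)$ to a large torus, and truncate their Fourier series. By Cauchy–Schwarz, this gives operators $L_j$ of rank at most $j$ with $\|u-L_ju\|_\infty\le Cj^{1/2-\ell/d}\|u\|_{\mathcal H}$.

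Let $\Pi$ be the orthogonal projection onto $\ker L_j$, which has codimension at most $j$. The reproducing property gives $\|\Pi\phi(x)\|_{\mathcal H}\le Cj^{1/2-\ell/d}$ for all $x$. Hence
$$j\lambda_{2j}(C_\mu)\le\sum_{i>j}\lambda_i(C_\mu)\le\operatorname{tr}(\Pi C_\mu\Pi)\le Cj^{1-2\ell/d}.$$
Finally, $\lambda_1(C_\mu)\le\kappa(k_{\mathcal X})^2$. ∎

**Optimality in Theorem 3.4.** We realize Grothendieck's extremal example as a Markov kernel. Fix $N\ge2$ and $\Lambda>0$. The embedding $\mathcal H\hookrightarrow C_b(\mathcal X)$ is compact, so orthonormal sequences tend to zero uniformly. Hence there are orthogonal $h_1,\dots,h_N\in\mathcal H$ of norm $\Lambda$ with $\sum_jh_j^2\le1$.

Let $\omega$ be the uniform distribution on $\mathcal Y=S^{N-1}$, and put
$$P(\mathrm dy\mid x)=\Big(1+\sum_jh_j(x)y_j\Big)\omega(\mathrm dy).$$
With $c_N=\int|y_1|\,\mathrm d\omega$, we have $|\int g(y)y\,\mathrm d\omega|\le c_N\|g\|_\infty$. Thus $M\le\|1\|_{\mathcal H}+\Lambda c_N$.

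For $k(y,y')=\langle y,y'\rangle$, the coordinate functions form an orthonormal basis, and $Ky_j=h_j/N$. So $\kappa(k)=1$ and $\|K\|_{\mathsf{HS}}=\Lambda/\sqrt N$. Let $\Lambda\to\infty$ and then $N\to\infty$, using $\sqrt Nc_N\to\sqrt{2/\pi}$. This shows that the second constant in (3.3) is optimal. The first bound implies the second, so its constant is optimal too. ∎

**Proof of Proposition 3.6.** (a) The embedding $H^\ell(\mathcal X)\hookrightarrow H^r(\mathcal X)$ has singular values $O(j^{-(\ell-r)/d})$ (Edmunds and Triebel, 1996). It is therefore Hilbert–Schmidt. Compose it with the operator in Theorem 3.4(c).

(b) The noise density is the Bessel kernel $G$. It is positive and smooth away from the origin, and its derivatives decay exponentially at infinity. It tends to infinity at the origin if $\ell\le d$ (Stein, 1970, Chapter V).

Let $g$ be bounded, and let $B$ be an open ball containing $\overline{\mathcal X}$. Then $G*(g1_B)\in H^\ell(\mathbb R^d)$ by Plancherel's theorem, and $G*(g1_{B^c})$ is smooth near $\overline{\mathcal X}$. Hence $Kg\in H^\ell(\mathcal X)$.

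Suppose $\eta$ is a jointly measurable conditional density with respect to $\nu$. Then $P_Y\ll\nu$, so Lebesgue measure has a density $q$ with respect to $\nu$. Comparing densities of the joint law gives $\eta(x,y)=G(y-x)q(y)$ for $P_X\otimes\nu$-almost all $(x,y)$. The set $\{y\in\mathcal X:q(y)>0\}$ has positive $\nu$-measure.

Now $G\notin H^{\ell-d/2}(\mathbb R^d)$, because $\int(1+|\xi|^2)^{-d/2}\,\mathrm d\xi=\infty$. Since $G$ is smooth and rapidly decaying away from the origin, it fails to lie in $H^{\ell-d/2}$ on every neighbourhood of the origin. So $G(y-\cdot)\notin H^{\ell-d/2}(\mathcal X)$ for every $y\in\mathcal X$. If $\ell\le d$, these sections are essentially unbounded, whereas an RKHS with a bounded kernel contains only bounded functions. ∎

### A.2. Proofs for Section 4

**Proof of Theorem 4.1.** (a) For $g(y)=e^{i\xi y}$ we have $Kg=\chi(\xi)e^{i\xi f}$. Theorem 3.4(b), applied to the real and imaginary parts, bounds its $H^\ell$-norm uniformly in $\xi$. The interpolation inequality $\|\nabla u\|_{L^2}^\ell\le C\|u\|_{L^2}^{\ell-1}\|u\|_{H^\ell}$ gives $\|e^{i\xi f}\|_{H^\ell}\ge c|\xi|^\ell\|\nabla f\|_{L^2}^\ell$. Since $f$ is non-constant, (4.1) follows.

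(b) As $\chi\in L^1$, the noise has a density $p$. For $\|g\|_\infty\le1$, the function $G(u)=\int g(y)p(y-u)\,\mathrm dy$ is bounded and continuous, and $Kg=G\circ f$.

Let $h\in C_c^\infty(-R,R)$ and $v=p*h^{(\ell)}$. With the convention $\hat v(\xi)=\int e^{i\xi y}v(y)\,\mathrm dy$, we have $\hat v=(-i\xi)^\ell\chi\hat h$. Both $\xi^\ell\chi$ and its derivative are bounded. Therefore
$$\Big|\int Gh^{(\ell)}\Big|=\Big|\int gv\Big|\le C\|(1+|y|)v\|_{L^2}\le C\|\hat v\|_{H^1}\le C\|\hat h\|_{H^1}\le C_R\|h\|_{L^2}.$$
Hence $G\in H^\ell_{\rm loc}(\mathbb R)$.

Bourdaud's (1991) composition theorem states that, for integers $\ell\ge2$ with $\ell>d/2$, composition with any $G\in H^\ell_{\rm loc}(\mathbb R)$ vanishing at $0$ maps $H^\ell(\mathbb R^d)$ into itself. Apply it to $G-G(0)$ and an extension of $f$, and restrict to $\mathcal X$.

(c) Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(y)=y$ on the support of $\varepsilon$. Then $\chi'(\xi)=i\,\mathbb E[\psi(\varepsilon)e^{i\xi\varepsilon}]$ is the convolution of $\chi$ with a Schwartz function. It therefore inherits (4.1) from $\chi$, and (c) follows from (a) and (b). ∎

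**Proof of Theorem 4.3.** After a linear change of variables, $\Gamma=I$. Since $|\partial^\beta w_r^{\pm1}|\le C_\beta w_r^{\pm1}$, the Leibniz rule gives
$$\|u\|^2_{H^\ell_r}\asymp\sum_{|\alpha|\le\ell}\int w_r^2|\partial^\alpha u|^2\,\mathrm dx.$$
Let $\mathbb E_x$ denote posterior expectation. Put $Z=F(Y)$, $m(x)=\mathbb E_xZ$ and $\widetilde Z=Z-m(x)$.

**Step 1: Posterior moments.** Choose $R_0$ with $\mathbb P(|Z|\le R_0)\ge1/2$. Bayes' formula gives
$$\mathbb E_xe^{|Z-x|^2/2}=\big(\mathbb Ee^{-|Z-x|^2/2}\big)^{-1}\le2e^{(|x|+R_0)^2/2}.$$
By Markov's inequality, the event $|Z-x|>|x|+R_0+u$ has posterior probability at most $2e^{-u^2/2}$ for $u\ge0$. Hence, for every prior and every $j\ge1$,
$$|m(x)|\le C(1+|x|),\qquad\mathbb E_x|\widetilde Z|^j\le C_j(1+|x|)^j.\tag{A.1}$$

**Step 2: Derivatives.** For $\|g\|_\infty\le1$,
$$Kg(x+h)=\frac{\mathbb E_x[g(Y)e^{\langle h,\widetilde Z\rangle}]}{\mathbb E_x[e^{\langle h,\widetilde Z\rangle}]}.$$
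The numerator and denominator are smooth in $h$ by the tail bound of Step 1. Differentiating at $h=0$ expresses $\partial^\alpha Kg(x)$ as a fixed linear combination of products $\mathbb E_x[g(Y)\widetilde Z^{\beta_0}]\prod_{i\ge1}\mathbb E_x[\widetilde Z^{\beta_i}]$ with $\sum_{i\ge0}\beta_i=\alpha$. By Jensen's inequality, each product has absolute value at most $\mathbb E_x|\widetilde Z|^{|\alpha|}$.

The same formula with $Z$ in place of $g(Y)$ gives $\operatorname{div}m(x)=\mathbb E_x|\widetilde Z|^2$. For $j=|\alpha|\ge1$, Cauchy–Schwarz and (A.1) now yield
$$|\partial^\alpha Kg(x)|^2\le C\,\mathbb E_x|\widetilde Z|^{2j-2}\;\mathbb E_x|\widetilde Z|^2\le C(1+|x|)^{2j-2}\operatorname{div}m(x).$$

**Step 3: Sufficiency.** For $R\ge1$, the divergence theorem and (A.1) give $\int_{|x|\le R}\operatorname{div}m\,\mathrm dx\le CR^d$. Together with $|Kg|\le1$, this shows
$$\sum_{|\alpha|\le\ell}\int_{|x|\le R}|\partial^\alpha Kg|^2\,\mathrm dx\le CR^{2\ell+d-2}.$$
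Summing over dyadic annuli bounds $\|Kg\|^2_{H^\ell_r}$ by $C\sum_{i\ge0}2^{i(2\ell+d-2-2r)}$. This is finite if $r>\ell+d/2-1$.

**Step 4: Necessity.** Let $\mathcal Y=\mathbb R^d$, let $F$ be the identity, and let $e$ be the first unit vector. Put $a_j=2^j$ for $j\ge1$, and give $a_je$ prior mass proportional to $\exp(-a_j^2/2)$. Its posterior mass is proportional to $\exp(x_1a_j-a_j^2)$. Let $A=\{a_je:j\text{ even}\}$, and write $P(A\mid x)=u(x_1)$.

At $x_1=3a_j+\theta/a_j$ with $|\theta|\le1$, the ratio of the $i$-th to the $j$-th posterior mass is
$$\exp\big((a_i-a_j)(x_1-a_i-a_j)\big).$$
This equals $\exp\theta$ for $i=j+1$. It is at most $\exp(-a_j^2/2)$ for $i<j$, and at most $\exp(-a_i^2/4)$ for $i\ge j+2$. Thus, along even $j$,
$$v_j(\theta):=u(3a_j+\theta/a_j)\longrightarrow(1+\exp\theta)^{-1}\quad\text{uniformly on }[-1,1].$$
The limit is not a polynomial. Since the derivatives converge as distributions, $\|v_j^{(\ell)}\|_{L^2(-1,1)}\ge c>0$ for all large even $j$.

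Consider the disjoint boxes $Q_j=\{|x_1-3a_j|\le1/a_j,\ |x_i|\le a_j\text{ for }i\ge2\}$. For large even $j$,
$$\int_{Q_j}w_r^2\,|u^{(\ell)}(x_1)|^2\,\mathrm dx\ge c\,a_j^{-2r}\,a_j^{2\ell-1}\,a_j^{d-1}.$$
These terms are not summable if $r\le\ell+d/2-1$. Hence $P(A\mid\cdot)\notin H^\ell_r$. ∎

**Proof of Theorem 4.5.** For $g\in C_b(\mathbb R^d)$, put $u(t,x)=\mathbb E[g(X_t)\mid X_0=x]$. A non-explosive diffusion with locally Lipschitz coefficients depends continuously in probability on time and initial point, so $u$ is continuous.

For smooth coefficients and globally defined solutions, $u$ solves $\partial_tu=(V_0+\frac12\sum_iV_i^2)u$ in the sense of distributions (Hairer et al., 2015, Proposition 4.18). Let $U\supset\overline{\mathcal X}$ be an open set on which the bracket condition holds. By Hörmander's (1967) theorem, $u$ is smooth on $(0,\infty)\times U$. Thus $KC_b(\mathbb R^d)\subseteq H^\ell(\mathcal X)$ for every $\ell$, and Theorem 3.4 gives Assumption 3.3. The last assertion follows from Proposition 3.6(a), applied with $\ell+d$ in place of $\ell$. ∎
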